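# A Short Proof of the (2 − 1/K)-Approximation for Local Register Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local register allocation (LRA) asks for the cheapest loads and stores that let a branch-free instruction sequence run on a given number of registers. We use the model of Farach-Colton and Liberatore, in which a variable is written at most once and costs as much to store as to load. They proved that LRA can be approximated in polynomial time within $2-1/K$, where $K\ge 1$ is the largest number of value ranges of a variable. We give a short proof of this theorem: charge a store to every eviction of a live written variable, and count the overcharge.

## 1. INTRODUCTION

A compiler that runs out of registers must move values to memory and fetch them again later. Register allocation is the task of making this traffic as cheap as possible.

### 1.1. *Local Register Allocation*

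The local problem concerns a single *basic block*, that is, code without branches. Loads and stores behave differently in it. A variable is loaded every time it returns to a register, but it needs to be stored only once, since the copy in memory remains valid. The cost of one eviction therefore depends on which other evictions are made.

### 1.2. *Previous Work*

The formal study of LRA goes back to Horwitz, Karp, Miller, and Winograd [8]. The problem is NP-hard [5, 7]. The main theorem of Farach-Colton and Liberatore [7, Theorem 4.1] is a $(2-1/K)$-approximation algorithm, which runs in $\tilde O(n^2)$ time on instances of size $n$. Theirs is the only proof of this bound that we know. It expresses LRA as an integer two-commodity flow and takes a Lagrangian relaxation with nonuniform multipliers. It then splits the cost of the solution into five parts and maximizes a ratio of linear forms in those parts.

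We keep two ideas from [7]: an allocation is described by a set of value ranges, and its cost is replaced by an additive weight. The optimization of an additive weight on intervals by network flow is classical [3, 6, 10]. Paying for a store at every eviction is also a known device. It corresponds to the formulation of Appel and George [2], where a value is in a register or in memory but never in both. Bouchez, Darte, and Rastello [4] point out that this formulation simplifies spilling by making loads and stores symmetric.

### 1.3. *New Results*

We observe that paying for a store at every eviction overestimates the cost of *every* set of value ranges by a factor of at most $2-1/K$. The verification is the one-line inequality (4), and the theorem of [7] follows with the same model, ratio, and time bound. No second commodity, multipliers, or duality are needed. The only result that we use without proof is an algorithm for ordinary minimum cost flow, which [7] uses as well.

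### 1.4. *Contents*

Section 2 defines the problem, and Section 3 contains the whole proof. The Appendix shows that the analysis of our algorithm is tight.

## 2. PRELIMINARIES

This section recalls the model of [7] and states the flow result that we need.

### 2.1. *Local Register Allocation*

An instance has $N$ registers, a set $V$ of variables with *spill costs* $S_i>0$, a set $L\subseteq V$ of variables that are *live on exit*, and a basic block of $r$ steps. Step $j$ either reads or writes a set $a_j$ of at most $N$ variables. A variable is written at most once and is not read before it is written. The set of written variables is $W$. Variable $i$ is *live* from its write (from the start if $i\notin W$) through its last reference (through step $r$ if $i\in L$).

A *configuration* is a set of at most $N$ variables, each marked *clean* or *dirty*. The instance specifies an initial configuration $Q_0$, whose variables are clean and lie outside $W$. We write $a_0$ for the set of these variables, and we measure the size of the instance by $n=r+\sum_{j=0}^r|a_j|$.

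An *allocation* is a sequence of configurations $\mathscr Q=(Q_0,Q_1,\dots,Q_r)$ in which $Q_j$ holds all of $a_j$. A variable of $W$ must be absent before its write and dirty at its write. Step $j$ incurs two kinds of charges.

- A *store* of $i$ costs $S_i$. It occurs when $i$ is dirty in $Q_{j-1}$, is live at step $j$, and is clean or absent in $Q_j$.
- A *reload* of $i$ costs $S_i$. It occurs when $i$ is in $Q_j$, is not in $Q_{j-1}$, and was in some earlier configuration.

The first entry of a variable is either its write or a compulsory load, and is not charged. The sum of the charges is the *capacity cost* $c(\mathscr Q)$. LRA asks for an allocation of minimum capacity cost.

### 2.2. *Value Ranges*

Let $j_1<\dots<j_m$ be the indices $j\in\{0,\dots,r\}$ with $i\in a_j$. The *value ranges* of $i$, or *ranges* for short, are those of the following intervals of steps that are nonempty:

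- the *inner* ranges $\{j: j_h<j<j_{h+1}\}$, for $1\le h<m$;
- if $i\in L$, the *final* range $\{j: j_m<j\le r\}$.

Thus the ranges of $i$ partition the steps after $j_1$ at which $i$ is live but not referenced. Ranges of different variables count as different objects. There are at most $n$ ranges in all. Let $K(i)$ be the number of ranges of $i$, and let $K=\max_i K(i)$.

### 2.3. *Minimum Cost Flow*

A *circulation* in a directed network gives each arc a flow between zero and its capacity, so that inflow equals outflow at every node. If the network has $O(n)$ nodes and arcs, finite integer capacities, and arbitrary rational costs, then it has a minimum cost circulation that is integral, and one can be found with $O(n^2\log^2 n)$ arithmetic operations [1, 9].

## 3. ALGORITHMS

We first restate LRA as the choice of a set of ranges, and then minimize additive weights over such sets. Both steps are known, and we prove them for completeness. The new argument is in Section 3.3.

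### 3.1. *Spill Code Placement*

Think of a set $E$ of ranges as the periods that variables spend outside the registers. Call $E$ *feasible* if

$$|\{R\notin E: j\in R\}|\le N-|a_j|\qquad (j=1,\dots,r). \tag{1}$$

Let $t_i$ be the number of ranges of $i$ in $E$, let $\ell_i$ be the number of these that are inner, and let $x_i=\min\{t_i,1\}$. Define

$$c(E)=\sum_{i\in V}S_i\ell_i+\sum_{i\in W}S_ix_i. \tag{2}$$

**LEMMA 3.1.** (a) *For every allocation $\mathscr Q$ there is a feasible set $E$ with $c(E)\le c(\mathscr Q)$.*

(b) *From a feasible set $E$ one can construct, in $O(n^2)$ time, an allocation of cost $c(E)$.*

*Proof.* (a) Put a range in $E$ if its variable is absent from the registers at some step of the range. The ranges outside $E$ that contain $j$ belong to distinct variables, all in $Q_j$ and none in $a_j$. This gives (1).

A variable is present just before and just after each of its inner ranges, so every inner range in $E$ accounts for a separate reload. If $i\in W$ has a range in $E$, then $i$ is dirty at its write and absent at a later step at which it is still live, so it is stored. Hence $\mathscr Q$ pays every term of (2).

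(b) For $j\ge1$, let $Q_j$ hold $a_j$ and the variables of the ranges outside $E$ that contain $j$. By (1), these fit in $N$ registers. Mark a variable of $W$ dirty from its write until it first leaves the registers, and mark everything else clean.

After its first entry, a variable is absent exactly during its ranges in $E$ and once it is no longer live. It is therefore reloaded once for each of its inner ranges in $E$. It is stored once if it belongs to $W$ and has a range in $E$, and otherwise never. ∎

### 3.2. *Weighted Multipaging*

When $W=\emptyset$, the cost (2) is a sum of weights of individual ranges. This case is called *weighted multipaging* in [7]. Any objective of this form can be minimized exactly.

**LEMMA 3.2.** *Given a rational weight $w(R)$ for each range, a feasible set $E$ that minimizes $w(E)=\sum_{R\in E}w(R)$ can be found in $\tilde O(n^2)$ time.*

*Proof.* Take nodes $0,1,\dots,r$. For each range $R=\{p,\dots,q\}$, add an arc $p-1\to q$ of capacity $1$ and cost $-w(R)$. For each step $j$, add an arc $j\to j-1$ of capacity $N-|a_j|$ and cost $0$.

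Flow is conserved at all nodes if and only if the net flow out of each set $\{0,\dots,j-1\}$ is zero. This says that the flow on $j\to j-1$ equals the total flow on the ranges that contain $j$. By (1), integral circulations therefore correspond one-to-one to feasible sets, where $E$ consists of the ranges that carry no flow. The circulation for $E$ costs $w(E)-\sum_R w(R)$, so the result of Section 2.3 applies. ∎

### 3.3. *A (2 − 1/K)-Approximation Algorithm*

If $K=0$, the empty set is feasible and Lemma 3.1(b) gives an allocation of cost zero. For all other instances we prove the following.

**THEOREM 3.3** (Farach-Colton and Liberatore [7]). *For every LRA instance with $K\ge1$, an allocation whose capacity cost is at most $2-1/K$ times the optimum can be found in $\tilde O(n^2)$ time.*

The algorithm prices each range as if it were the only one chosen. It sets $w(R)=c(\{R\})$, so that a range of $i$ is charged $S_i$ if it is inner, plus $S_i$ if $i\in W$. It finds a feasible set of minimum weight by Lemma 3.2 and outputs the allocation of Lemma 3.1(b).

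*Proof of Theorem 3.3.* For any set $E$ of ranges,

$$w(E)=\sum_{i\in V}S_i\ell_i+\sum_{i\in W}S_it_i=c(E)+\sum_{i\in W}S_i(t_i-x_i). \tag{3}$$

A variable has at most $K$ ranges, so $t_i\le Kx_i$. At most one of them is final, so $t_i\le \ell_i+x_i$. Therefore

$$0\le t_i-x_i\le\Big(1-\frac1K\Big)t_i\le\Big(1-\frac1K\Big)(\ell_i+x_i). \tag{4}$$

Multiply by $S_i$ and sum over $i\in W$. By (2) and (3),

$$c(E)\le w(E)\le\Big(2-\frac1K\Big)c(E).$$

Now let $A$ be the set chosen by the algorithm. Let $E^*$ be the feasible set that Lemma 3.1(a) obtains from an optimum allocation OPT. The output costs

$$c(A)\le w(A)\le w(E^*)\le\Big(2-\frac1K\Big)c(E^*)\le\Big(2-\frac1K\Big)c(\mathrm{OPT}).\qquad ∎$$

### 3.4. *Comparison with the Original Analysis*

The proof is now complete. The analysis in [7] gives two facts beyond the statement of the theorem, and both can be recovered by the same counting.

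*The linear relaxation.* The guarantee also holds against the fractional optimum. In the relaxation, each range is chosen to an extent $y_R\in[0,1]$, subject to $\sum_{R\ni j}(1-y_R)\le N-|a_j|$. Each $x_i\in[0,1]$ is at least $y_R$ for all ranges $R$ of $i$. The objective is (2), where $\ell_i$ and $t_i$ are now the corresponding sums of the $y_R$.

The inequalities $t_i\le Kx_i$ and $t_i\le\ell_i+x_i$ still hold, and hence so does the upper bound in (4). Thus $\sum_R w(R)y_R$ is at most $2-1/K$ times the fractional cost. The flows $1-y_R$ extend to a circulation in the network of Lemma 3.2, so $c(A)\le w(A)\le\sum_R w(R)y_R$.

*The original prices.* The guarantee also holds for the algorithm $\mathscr W$ of [7], which minimizes a different additive weight $p$. For $i\in W$ with $k=K(i)\ge1$, put $\theta=k/(2k-1)$. On top of the reload costs, $\mathscr W$ charges $\theta S_i$ to the last range of $i$, whether inner or final, and $S_i/(2k-1)$ to each other range of $i$. If $i$ has a final range, the resulting weights are ours multiplied by $\theta$.

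Let $p_i$ and $c_i$ be the contributions of $i$ to $p(E)$ and $c(E)$. They are equal for $i\notin W$. For $i\in W$, the extra charges add up to $S_i$, so $p_i\le c_i$. If $E$ contains the last range of $i$, then $p_i\ge(\ell_i+\theta)S_i\ge\theta c_i$. If it does not, then $p_i=2\theta t_iS_i\ge\theta c_i$. Since $1/\theta\le 2-1/K$, we get $p(E)\le c(E)\le(2-1/K)\,p(E)$ for every $E$. A feasible set that minimizes $p$ therefore costs at most $2-1/K$ times the optimum.

## APPENDIX: AN EXAMPLE

We show that the ratio proved for the algorithm of Section 3.3 is tight for every $K\ge1$. Let $N=2$, $Q_0=\emptyset$, and $L=\{v\}$. For $k=1,\dots,K$, let

$$B_k=\big((\texttt{read},\{u_k\}),\ (\texttt{write},\{z_k\}),\ (\texttt{read},\{u_k\})\big),$$

and take the basic block

$$(\texttt{write},\{v\}),\ B_1,\ (\texttt{read},\{v\}),\ B_2,\ \dots,\ (\texttt{read},\{v\}),\ B_K.$$

Set $S_v=1+\varepsilon$ with $\varepsilon>0$, set $S_{u_k}=2$ for $k<K$, and let all other spill costs be $1$.

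The ranges of $v$ are $B_1,\dots,B_K$, of which only $B_K$ is final. The only range of $u_k$ is the middle step of $B_k$, and $z_k$ has none. A set is feasible exactly when it contains, for each $k$, either $B_k$ or the range of $u_k$. The weights are as follows.

| | Range $B_k$ of $v$ | Range of $u_k$ |
|---|---|---|
| $k<K$ | $2+2\varepsilon$ | $2$ |
| $k=K$ | $1+\varepsilon$ | $1$ |

The algorithm evicts every $u_k$ and pays $2K-1$. Evicting $v$ in all of its ranges takes one store and $K-1$ reloads, which cost $K(1+\varepsilon)$ in total. The ratio of these costs tends to $2-1/K$ as $\varepsilon\to0$.
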